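\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=52pc,textwidth=35pc]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}

\title{Statistical models with a common interpolating polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Staged trees with the same interpolating polynomial have been regarded as representations of the same statistical model. We show that they need not be, even when the polynomial is square-free. For every finite sample space, a single polynomial yields all square-free staged tree models on that space, each extended by the same auxiliary coin tosses. Already in degree four, it is NP-complete to decide whether a square-free polynomial comes from a staged tree, and coNP-complete to decide whether it determines the model of a given tree. We also find the largest polynomial equivalence classes. On $2^k$ atoms they are those of $k$ independent binary variables, and their exponential growth rate is Somos's constant $1.6616\ldots$
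\end{abstract}

\section{Introduction}

Many discrete statistical models are parametrized by monomials, and much of their structure can be read from the sum of these monomials. This idea has been developed furthest for \emph{staged trees}~\cite{SA}, a class which includes the discrete Bayesian networks. G\"orgen and Smith~\cite{GS} proposed this sum, the \emph{interpolating polynomial}, as an analogue of the essential graph. G\"orgen, Bigatti, Riccomagno and Smith~\cite{GBRS} then gave the algorithm \texttt{StagedTrees}, which uses primary decomposition to list all staged trees with a given square-free polynomial. Both papers state that these trees represent one statistical model: see \cite[Lemma~1]{GS} and \cite[Section~3]{GBRS}.\footnote{Results in \cite{DMS,GBRS,GMN,GS} are numbered as in the arXiv versions.}

However, a staged tree also specifies which parameters sum to one, and the examples in~\cite{GBRS} show that these conditions vary across the output of the algorithm. In this paper we ask \emph{which models, and how many trees, can share one interpolating polynomial}. We find that such models can have different dimensions and can be disjoint, so the statement above is false. In fact any family of square-free staged tree models on a sample space shares a polynomial once the same coin tosses are added to all of them (Theorem~\ref{thm:universal}). The same mechanism makes the problem solved by \texttt{StagedTrees} NP-hard (Theorem~\ref{thm:hard}). Despite this freedom, the number of trees obeys a sharp bound (Theorem~\ref{thm:size}). For instance, the $576$ trees computed in~\cite{GBRS} for four independent binary variables form the largest class on sixteen atoms.

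The closest later work concerns the role of the sum-to-$1$ conditions. Duarte and G\"orgen~\cite{DG} determined when they can be ignored in the equations of a model. Duarte, Marigliano and Sturmfels~\cite[Corollary~16]{DMS} characterized statistical equivalence through the maximum likelihood estimator, and we use a special case of their criterion. Neither result says whether different models can occur within a polynomial equivalence class. To our knowledge, the complexity of recognizing interpolating polynomials and the maximal size of a class have not been determined before.

We end with positive results. Binary trees and Bayesian networks are determined as models by their polynomials, and the data analysis in~\cite{GBRS} is unaffected.

\section{Staged trees, polynomials and models}

\subsection{Square-free staged trees}

We recall the objects of~\cite{GBRS}.

\begin{definition}[Staged trees and interpolating polynomials]
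An \emph{event tree} is a finite rooted tree in which every vertex has either no children or at least two. Its edges are labeled by indeterminates, with distinct labels on the edges leaving any one vertex. These labels form the \emph{floret} of the vertex. The tree $\T$ is \emph{staged} if any two florets are equal or disjoint. We call the distinct non-empty florets the \emph{stages} of $\T$, so the stages partition the labels.

The \emph{interpolating polynomial} $c_\T$ is the sum, over all root-to-leaf paths, of the product of the labels on the path. The tree is \emph{square-free} if all these products are. Two staged trees are \emph{polynomially equivalent} if they have the same interpolating polynomial.
\end{definition}

All staged trees and all polynomials considered below are square-free. We do not distinguish trees which differ only in the order of siblings. Given a polynomial $c$ with coefficients one, we write $C$ for its set of terms and, for a label $x$,
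\[
C_x=\{t\in C : x \text{ divides } t\},\qquad n_x=\#C_x,\qquad c_x=\sum_{t\in C_x}t/x .
\]
The following facts are used throughout. The first two are essentially \cite[Proposition~3 and Corollary~2]{GBRS}.

\begin{proposition}\label{prop:basic}
Let $\T$ be a staged tree with interpolating polynomial $c$.
\begin{enumerate}
\item Two labels of one stage never divide the same term. If $t,t'$ are the monomials of different root-to-leaf paths, then some stage contains a label dividing $t$ but not $t'$ and a label dividing $t'$ but not $t$. In particular all coefficients of $c$ are one.
\item A path passes through a vertex $v$ if and only if its monomial is divisible by all labels between the root and $v$. Every term contains exactly one label of the root floret, and the subtree following a root label $x$ has polynomial $c_x$.
\item If every term contains a label from a set $A$, then $A$ contains a stage. In particular no label divides all terms.
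\item If every term contains at least $h$ labels from a set $A$, then $\#C\ge 2^h$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. If a path left a vertex along $x$ and later reached a vertex with the same floret, it could be continued along $x$. This would give a multiple of $x^2$. So a path contains at most one label of each stage. For two different paths, take the labels on which they part.

2. A path avoiding $v$ parts from the path to $v$ at some vertex. By 1 it does not contain the label which the path to $v$ uses there. The other claims follow.

3. Otherwise we could walk from the root to a leaf using only labels outside $A$.

4. We use induction on the depth and may assume $h\ge1$. If some root label is not in $A$, apply the claim for $h$ to the subtree following it. Otherwise apply the claim for $h-1$ to two subtrees of the root.
\end{proof}

We describe trees by their \emph{nested representations}~\cite{GBRS}, in which the leading labels inside each bracket form a floret. A capital letter $U,V,W$, possibly with subscripts, denotes a \emph{pair}: the sum of two labels of its own, as in $U=u+u'$. We write $U(g)$ for $u\cdot(g)+u'\cdot(g)$, that is, for two edges which are each followed by a copy of the subtree $g$.

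\subsection{Sum-to-$1$ conditions and stage events}

By Proposition~\ref{prop:basic} we can take the set $C$ of terms as the sample space.

\begin{definition}[Models and stage events]
The \emph{model} of a staged tree $\T$ is the set of distributions
\[
\M(\T)=\Big\{(t(\theta))_{t\in C} \;:\; \theta_x>0 \text{ for all labels } x,\ \sum_{x\in S}\theta_x=1 \text{ for all stages } S\Big\}.
\]
The \emph{models of a polynomial} $c$ are the sets $\M(\T)$ with $c_\T=c$. The \emph{stage event} of a stage $S$ is the disjoint union $C_S=\bigcup_{x\in S}C_x$.
\end{definition}

The model depends only on the polynomial and the stages. If $p\in\M(\T)$ has parameters $\theta$ and $x\in S$, then summing over the vertices with floret $S$ gives $p(C_x)=\theta_x\,p(C_S)$. So the parametrization has a rational inverse, and a tree with $d$ labels and $s$ stages has
\begin{equation}\label{eq:dim}
\dim\M(\T)=d-s .
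\end{equation}

\section{Polynomial equivalence without statistical equivalence}

Two staged trees are \emph{statistically equivalent} if they have the same model. The next two examples show that polynomial equivalence does not imply this.

\begin{example}[Different dimensions]\label{ex:dim}
Consider the trees
\begin{align*}
\T&:\quad a_1\big(U_1(W_{11})+U_2(W_{12})\big)+a_2\big(U_1(W_{21})+U_2(W_{22})\big),\\
\St&:\quad a_1\big(W_{11}(U_1)+W_{12}(U_2)\big)+a_2\big(W_{21}(U_1)+W_{22}(U_2)\big).
\end{align*}
They have the same polynomial, of degree three with $16$ terms in $14$ labels. Both are staged. Besides $a_1+a_2=1$, their sum-to-$1$ conditions are
\[
\T:\quad U_1+U_2=1,\ \ W_{ij}=1,\qquad\qquad \St:\quad W_{i1}+W_{i2}=1,\ \ U_j=1 .
\]
Let $P_{ij}$ be the total probability of the four terms of $a_iU_jW_{ij}$. In $\M(\T)$ we have $P_{ij}=a_iU_j$, so $P_{11}P_{22}=P_{12}P_{21}$. In $\M(\St)$ the table $P_{ij}=a_iW_{ij}$ is an arbitrary positive distribution. Thus $\T$ asserts an independence which $\St$ does not. By~\eqref{eq:dim} the dimensions are $8$ and $9$, so no other identification of the atoms makes the models equal.
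\end{example}

\begin{example}[Disjoint models]\label{ex:disjoint}
The trees
\begin{align*}
\T&:\quad x_1\big(y+U_1(U_2)\big)+x_2\big(y(U_4)+U_1(z+U_3(U_2(U_4)))\big),\\
\St&:\quad x_1\big(y+U_2(U_1)\big)+x_2\big(z(U_1)+U_4(y+U_2(U_1(U_3)))\big)
\end{align*}
are staged, and their florets have at most three labels. Both have the polynomial
\[
x_1y+x_1U_1U_2+x_2yU_4+x_2zU_1+x_2U_1U_2U_3U_4 .
\]
Let $P_1,\dots,P_5$ be the probabilities of these five summands. In $\T$ we have $U_2=U_4=z+U_3=1$, which gives $P_2P_3=P_1(P_4+P_5)$. In $\St$ we have $U_1=U_3=1$, which gives $P_2P_3=P_1P_5$. Since $P_1P_4>0$, the models have no distribution in common.
\end{example}

\begin{remark}
These examples contradict \cite[Lemma~1]{GS}. It is noted in~\cite{GS} that a change of nesting can alter the sum-to-$1$ conditions, but it is assumed that a renormalization always compensates for this. The formal condition in \cite[Definition~5]{GBRS} allows evaluations which violate the sum-to-$1$ conditions. Polynomially equivalent trees do satisfy that condition, but it does not give equality of models. The swap operation in the form of \cite[Section~2.1]{GMN} keeps the stages and so does preserve the model.
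\end{remark}

\begin{corollary}\label{cor:dim}
Polynomially equivalent staged trees $\T,\St$ with at least one edge satisfy $\dim\M(\St)<2\dim\M(\T)$. The factor $2$ cannot be lowered.
\end{corollary}

\begin{proof}
Every stage has at least two labels, so by~\eqref{eq:dim} both dimensions lie between $d/2$ and $d-1$. Now let $i$ and $j$ range from $1$ to $m$ in Example~\ref{ex:dim}. There are $2m^2+3m$ labels, and the trees have $m^2+2$ and $2m+1$ stages. The dimensions are $m^2+3m-2$ and $2m^2+m-1$, and their ratio tends to $2$.
\end{proof}

The information which the polynomial loses is the list of stage events. This is a special case of \cite[Proposition~11 and Corollary~16]{DMS}, and we include the short proof.

\begin{proposition}[Stage events]\label{prop:test}
Two polynomially equivalent staged trees have the same model if and only if they have the same stage events, counted with multiplicity.
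\end{proposition}

\begin{proof}
Let $\nu$ be a positive weight function on $C$. On $\M(\T)$ we have $\sum_t\nu_t\log p_t=\sum_x\nu(C_x)\log\theta_x$. This has its unique maximum at $\theta_x=\nu(C_x)/\nu(C_S)$ for $x\in S$, that is, at
\[
\hat p_t(\nu)=\prod_{x\mid t}\nu(C_x)\Big/\prod_{S:\,t\in C_S}\nu(C_S).
\]
The model determines the map $\hat p$, and it is the image of this map because $\hat p(p)=p$ on $\M(\T)$. The numerators depend only on the polynomial. So the two models agree if and only if, for every $t$, the denominators agree as polynomials in $\nu$. By unique factorization this means that the stage events containing $t$ agree with multiplicity. Every stage event is non-empty, so the claim follows.
\end{proof}

\section{From polynomials to models}

\subsection{A polynomial which carries every model}

In both examples, some pair belongs to a larger stage in one tree and is a stage by itself in the other. In the second position it sums to one and has no effect on the rest of the model. We now use this to switch arbitrary labels on and off.

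Let $\Omega$ be a finite non-empty set. A \emph{staged tree on $\Omega$} is a staged tree whose root-to-leaf paths are identified with the points of $\Omega$. The \emph{event} of a label is the set of points whose paths contain it. Distinct labels have distinct events. Indeed, if $x$ and $x'$ had the same event and $x$ came first on some path, then $x'$ would divide all terms of the subtree following that edge, contrary to Proposition~\ref{prop:basic}.3.

\begin{definition}[Polynomial of a family of events]
Let $\E$ be a set of non-empty subsets of $\Omega$ such that no two points of $\Omega$ lie in exactly the same members of $\E$. Take a pair $U_E=u_E+u'_E$ for each $E\in\E$ and put
\[
c_\E=\sum_{\omega\in\Omega}\ \prod_{E\in\E:\ \omega\in E}U_E .
\]
A positive distribution $p$ on $\Omega$ and a vector $q\in(0,1)^\E$ define a distribution on the terms of $c_\E$ as follows. Draw $\omega$ from $p$. Then, independently for each $E\ni\omega$, choose $u_E$ with probability $q_E$ and $u'_E$ otherwise. For a model $\M$ on $\Omega$, the \emph{extension} $\M^\E$ is the set of these distributions with $p\in\M$ and $q$ arbitrary.
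\end{definition}

Both $p$ and $q$ can be recovered from the distribution on the terms. So $\M^\E$ is a copy of $\M\times(0,1)^\E$, under an embedding which does not depend on $\M$. Extension is therefore injective and preserves inclusions, intersections and differences of dimension.

\begin{theorem}\label{thm:universal}
The models of $c_\E$ are exactly the extensions $\M(\T)^\E$, where $\T$ ranges over the staged trees on $\Omega$ all of whose label events belong to $\E$.
\end{theorem}

\begin{proof}
Let $\T$ be such a tree, and call $E\in\E$ \emph{used} if it is the event of a label of $\T$. In the nested representation of $\T$, replace the label with event $E$ by the pair $U_E$. At every leaf arising from $\omega$, attach the pairs $U_E$ of the unused events $E\ni\omega$ as successive binary florets. The resulting tree $\widehat\T$ has polynomial $c_\E$. It is staged: it has one stage $\{u_E,u'_E\}$ for each unused $E$, and one stage for each stage of $\T$, made of the corresponding pairs.

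Write $u_E=\theta_Eq_E$ and $u'_E=\theta_E(1-q_E)$ with $\theta_E>0$ and $0<q_E<1$. The sum-to-$1$ conditions of $\widehat\T$ say that $\theta_E=1$ for unused $E$ and that the other $\theta_E$ satisfy the conditions of $\T$. They leave $q$ free. Hence $\M(\widehat\T)=\M(\T)^\E$.

Conversely, let $\St$ be any staged tree with polynomial $c_\E$. For each $E$ there are two terms which differ only in that one contains $u_E$ and the other $u'_E$. By Proposition~\ref{prop:basic}.1 these labels lie in the same stage. So every stage of $\St$ is a union of pairs.

Delete all edges with a primed label, together with the subtrees below them. Every inner vertex which remains keeps at least one child. The remaining root-to-leaf paths are thus those of the terms $\prod_{E\ni\omega}u_E$, one for each $\omega\in\Omega$. A vertex is left with a single edge exactly when its floret was a single pair. Contract all these edges. This gives a staged tree $\T$ on $\Omega$ whose labels are the $u_E$ for which $\{u_E,u'_E\}$ is not a stage of $\St$, and the event of $u_E$ is $E$. The trees $\St$ and $\widehat\T$ have the same polynomial and the same stages. Therefore $\M(\St)=\M(\widehat\T)=\M(\T)^\E$.
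\end{proof}

\begin{corollary}
For every $\Omega$ there is a square-free polynomial whose models are the extensions of all staged tree models on $\Omega$. In particular, any two staged tree models on $\Omega$ are the $\Omega$-margins of the models of two polynomially equivalent staged trees.
\end{corollary}

\begin{proof}
Let $\E$ consist of all non-empty subsets of $\Omega$.
\end{proof}

So polynomial equivalence by itself places no restriction on how two models are related, beyond a common factor of coin tosses. These coin tosses add $\#\E$ to every dimension, which is why there is no conflict with Corollary~\ref{cor:dim}.

\subsection{The complexity of finding a staged tree}

To nest $c_\E$ we must decide which pairs to switch on, and these decisions have to agree across subtrees. We next show that this is hard even in small degree. Polynomials are given as lists of terms, as in the input of \texttt{StagedTrees}.

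\begin{theorem}\label{thm:hard}
The following hold for square-free polynomials $c$ with coefficients one, and remain true if the degree is at most four.
\begin{enumerate}
\item It is NP-complete to decide whether $c$ is the interpolating polynomial of a staged tree.
\item It is \#P-hard to count the models of $c$, and to count its staged trees.
\item Given a staged tree with polynomial $c$, it is coNP-complete to decide whether all staged trees with this polynomial have the same model.
\end{enumerate}
\end{theorem}

\begin{proof}
We use exactly-one systems, which are recalled in the appendix. Such a system has a set $J$ of variables and non-empty clauses $K_1,\dots,K_m\subseteq J$ of size at most three, with every variable in some clause. A \emph{solution} is a set of variables which meets each clause exactly once.

For each $j\in J$ add a new variable $\bar\jmath$ and the clause $\{j,\bar\jmath\}$. Every solution extends uniquely, and now no two variables lie in exactly the same clauses. Take pairs $U_j,V_j$ for all old and new variables, and put
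\[
g(K)=\prod_{j\in K}U_j+\prod_{j\in K}V_j,\qquad
c=\sum_{i=1}^m a_i\,g(K_i)+\sum_{j\in J}b_j\big(e_j+e'_j\,g(\{j,\bar\jmath\})\big),
\]
where $a_i,b_j,e_j,e'_j$ are further labels. This polynomial is square-free, has degree at most four, and has at most $16m+9\,\#J$ terms. We claim that its models are in bijection with the solutions.

Let $\T$ be a staged tree with polynomial $c$. The label $e_j$ occurs only in the term $b_je_j$, so by Proposition~\ref{prop:basic}.3 it is not a root label. Hence $b_j$ is a root label. Each label of a pair shares a term with some $b_j$, so it is not a root label. Hence all $a_i$ are root labels. In the subtree following $b_j$, every term containing a label of a pair also contains $e'_j$. By Proposition~\ref{prop:basic}.3 again, its root floret is $\{e_j,e'_j\}$. Thus each old or new clause $K$ has a subtree $\T_K$ with polynomial $g(K)$.

As in the proof of Theorem~\ref{thm:universal}, the two labels of a pair lie in the same stage. The root floret of $\T_K$ meets every term of $g(K)$ exactly once, so it is $\{u_j,u'_j,v_k,v'_k\}$ for some $j,k\in K$. A subtree containing one label of this stage contains all four. Hence $j$ and $k$ lie in the same clauses, and $j=k$.

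Let $l\in K\setminus\{j\}$. The label $u_l$ occurs in the subtree following $u_j$, whose polynomial is $\prod_{i\in K\setminus\{j\}}U_i$. Every other label of this polynomial, except $u'_l$, shares a term with $u_l$. So $\{u_l,u'_l\}$ is a stage, and likewise $\{v_l,v'_l\}$. It follows that
\[
X=\big\{j : \{u_j,u'_j,v_j,v'_j\}\text{ is a stage of }\T\big\}
\]
is a solution, and that $X$ determines all stages and hence the model.

Conversely, given a solution $X$, start each $\T_K$ with the four labels of the variable in $K\cap X$ and continue with the remaining pairs as binary florets. This gives a staged tree. The only freedom is the order of two pairs below each of four edges, for every clause of size three. So each solution has exactly $16^{m_3}$ trees, where $m_3$ is the number of these clauses.

In the model of $X$, the conditional probability of the first summand of $g(K)$, given that the path enters $\T_K$, is $U_j$ for the variable $j\in K\cap X$. These values vary freely in $(0,1)$ as $j$ ranges over $X$. So the model determines the partition of the clauses into the sets $\{K: j\in K\}$, $j\in X$. Distinct variables give distinct such sets, so the model determines $X$. This proves the claim.

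The three hardness statements now follow from the corresponding facts in the appendix. For the third, the known solution supplies the input tree. Finally, a tree with $n$ leaves has at most $2n-2$ edges, and its polynomial, stages and stage events can be computed in polynomial time. So the first problem is in NP and, by Proposition~\ref{prop:test}, the third is in coNP.
\end{proof}

\subsection{Discussion of the algorithm \texttt{StagedTrees}}

First, the output of \texttt{StagedTrees} needs to be filtered before it is read statistically or causally. By Proposition~\ref{prop:test} it is enough to compare the stage events of each tree with those of the original tree.

Second, the algorithm cannot be made efficient on all inputs by a better choice of candidate root florets. Any algorithm which lists the staged trees of a polynomial in time polynomial in the size of input and output would decide in polynomial time whether the list is empty. By Theorem~\ref{thm:hard} this would give $\mathrm{P}=\mathrm{NP}$. The theorem concerns the trees of a given polynomial, and says nothing about listing the trees of a given model. We do not know the complexity of recognition in degree three.

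\section{The size of a polynomial equivalence class}

Let $N(c)$ be the number of staged trees with polynomial $c$. A product of $k$ pairs represents $k$ independent binary variables. It can be nested by choosing one pair for the root and continuing separately in both subtrees. This gives $f(k)$ trees, where
\[
f(0)=1,\qquad f(k)=k\,f(k-1)^2=\prod_{j=1}^k j^{2^{k-j}}
\]
is the familiar count $1,1,2,12,576,\dots$ of complete binary decision trees. Its growth is governed by Somos's quadratic recurrence constant~\cite{SH},
\[
\sigma=\prod_{j\ge1}j^{2^{-j}}=1.6616879\ldots
\]
Independence models are suggested as extreme cases in \cite[Section~4.3]{GBRS}. We show that the binary ones are extremal, although other classes gain trees by changing their stages and even their model.

\begin{theorem}\label{thm:size}
Let $c$ be square-free with $n$ terms and let $k=\lfloor\log_2n\rfloor$. Then
\[
N(c)\le f(k)\,\sigma^{\,n-2^k},
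\]
with equality if and only if $c$ is a product of $k$ pairs.
\end{theorem}

The key step is an inequality of Kraft type for the set $\R$ of all root florets of staged trees with polynomial $c$. By \cite[Theorem~2]{GBRS}, these florets generate minimal primes of the ideal $\langle C\rangle$. Write $\ell(m)=1+\lfloor\log_2m\rfloor$.

\begin{proposition}[Root florets]\label{prop:kraft}
Let $c$ have at least two terms. Distinct $F,F'\in\R$ satisfy $\#(F\setminus F')\ge2$. Moreover, for any choice of one label $x_F$ in each $F\in\R$,
\[
\sum_{F\in\R}\ \prod_{x\in F\setminus\{x_F\}}\frac1{\ell(n_x)}\le1 .
\]
\end{proposition}

\begin{proof}
Every term contains exactly one label of $F$ and exactly one of $F'$, so neither set contains the other. Take $y\in F'\setminus F$. Then $c_y$ is the polynomial of a staged tree, and each of its terms contains a label of $F\setminus F'$. Proposition~\ref{prop:basic}.3 gives the first claim.

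Let $\F\subseteq\R$ have at least two members. Call a label \emph{undecided} if it lies in some but not all members of $\F$. Among the terms containing an undecided label, fix one, $t$, with the smallest number $h$ of them. For every undecided $x$, the polynomial $c_x$ belongs to a staged tree and each of its terms contains at least $h-1$ undecided labels. By Proposition~\ref{prop:basic}.4,
\begin{equation}\label{eq:h}
h\le\ell(n_x)\qquad\text{for every undecided }x .
\end{equation}
Each $F\in\F$ contains exactly one label of $t$. This label is undecided, for otherwise it would lie in all members, and some member would contain two labels of $t$. Sorting the members by this label splits $\F$ into $h\ge2$ non-empty parts.

Assume $\R\ne\emptyset$. Start with $\F=\R$, pass to one of the parts uniformly at random, and repeat until a single floret remains. Fix $F\in\R$. Let $h_1,\dots,h_r$ be the numbers of parts in the steps which lead to $F$, and let $y_1,\dots,y_r\in F$ be the labels selected. The process ends at $F$ with probability $1/(h_1\cdots h_r)$. The label $y_i$ is undecided at step $i$ and at no later step, so the $y_i$ are distinct.

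Suppose $x_F=y_i$ for some $i$. By the first claim, $F$ contains a label $z\ne y_r$ which is undecided at the last step. Then $z$ is undecided at all steps and differs from all of $y_1,\dots,y_r$. Replace $y_i$ by $z$. In either case we have distinct labels $y_i\in F\setminus\{x_F\}$ with $y_i$ undecided at step $i$. By~\eqref{eq:h}, the process ends at $F$ with probability at least $\prod_{x\in F\setminus\{x_F\}}1/\ell(n_x)$. These probabilities sum to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Put $w_j=f(j)\sigma^{-2^j}$ and $\gamma_j=(j+1)w_j$. Then $w_{j+1}=\gamma_jw_j$ and
\[
w_j=\prod_{i\ge1}(j+i)^{-2^{-i}},\qquad \gamma_j=\prod_{i\ge1}\Big(\frac{j+1}{j+i}\Big)^{2^{-i}} .
\]
So $w_j$ is strictly decreasing and $\gamma_j$ is strictly increasing. With $\psi(m)=w_{\lfloor\log_2m\rfloor}$, the bound to be proved reads $N(c)\le\sigma^n\psi(n)$.

Let $1\le a\le b$ be integers, $i=\lfloor\log_2a\rfloor$ and $j=\lfloor\log_2b\rfloor$. Since $a+b<2^{j+2}$,
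\begin{equation}\label{eq:merge}
\ell(a)\psi(a)\psi(b)=\gamma_iw_j\le\gamma_jw_j=w_{j+1}\le\psi(a+b),
\end{equation}
and the inequality is strict if $i<j$.

We prove the bound and its case of equality by induction on $n$. For $n=1$ the bound is $1$, and it is attained only by the empty product $c=1$. Let $n\ge2$. For $F\in\R$ we have $\sum_{x\in F}n_x=n$. Choose $x_F$ with $n_{x_F}$ maximal, and add the other $n_x$ to it one at a time in decreasing order. Applying~\eqref{eq:merge} at each addition gives
\begin{equation}\label{eq:floret}
\prod_{x\in F}\psi(n_x)\le\psi(n)\prod_{x\in F\setminus\{x_F\}}\frac1{\ell(n_x)} .
\end{equation}
A tree is determined by its root floret and the subtrees following it. So the induction hypothesis, \eqref{eq:floret} and Proposition~\ref{prop:kraft} yield
\[
N(c)\le\sum_{F\in\R}\prod_{x\in F}N(c_x)\le\sigma^n\sum_{F\in\R}\prod_{x\in F}\psi(n_x)\le\sigma^n\psi(n).
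\]

Suppose equality holds, and let $F\in\R$. By induction each $c_x$ with $x\in F$ is a product of pairs, so $n_x$ is a power of two. A second addition in the proof of~\eqref{eq:floret} would have $b\ge2a$ and be strict, so $\#F=2$. The first addition must have $i=j$, so the two numbers $n_x$ are equal. Hence $n=2^k$, both $n_x$ equal $2^{k-1}$, and every term of $c$ has degree $k$.

Equality in Proposition~\ref{prop:kraft} now says that $\#\R=k$, and by its first claim these $k$ florets are disjoint. Each of the $2^k$ terms consists of one label from each of them. So $c$ is a product of $k$ pairs. Conversely, such a product has at least $f(k)$ trees.
\end{proof}

\begin{corollary}
Among square-free polynomials with $n$ terms, the largest number of staged trees is $\sigma^{\,n-O(\log n\log\log n)}$. The largest number of models lies between $2^{\lfloor n/16\rfloor}$ and $\sigma^{n-1}$.
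\end{corollary}

\begin{proof}
Both upper bounds follow from $\psi(n)\le w_0=1/\sigma$. For the trees, powers of two are covered by the theorem. Otherwise write $n=\sum_i2^{k_i}$ in binary, and attach products of $k_i$ pairs, all in distinct labels, to a new root floret. This polynomial has at least $\prod_if(k_i)=\sigma^n\prod_iw_{k_i}$ trees. The weighted inequality of arithmetic and geometric means gives $w_j\ge1/(j+2)$. So in both cases there are at least $\sigma^n(k+2)^{-(k+1)}$ trees, where $k=\lfloor\log_2n\rfloor$.

For the models we may assume $n\ge16$. Add up $\lfloor n/16\rfloor$ copies of the polynomial of Example~\ref{ex:dim} in distinct labels, and add new labels as linear terms until there are $n$ terms. Put these labels and all the $a_i$ in the root floret. Each copy can be nested as $\T$ or as $\St$. Its equation $P_{11}P_{22}=P_{12}P_{21}$ holds throughout the model exactly in the first case, so all choices give different models.
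\end{proof}

The exact growth rate of the number of models remains open.

\section{Three families of polynomials with a single model}

By Theorem~\ref{thm:hard}, the trees whose polynomial has a single model cannot be recognized efficiently unless $\mathrm{P}=\mathrm{NP}$. They do include some important families.

\begin{proposition}\label{prop:single}
The polynomial $c_\T$ has only one model in each of the following cases.
\begin{enumerate}
\item Its degree is at most two.
\item The tree $\T$ is binary, that is, every stage has two labels.
\item The tree $\T$ represents a Bayesian network in which every variable has at least two states, with a separate label $\theta(x_j\mid x_{\mathrm{pa}(j)})$ for each entry of each conditional probability table.
\end{enumerate}
In cases 2 and 3, all staged trees with this polynomial have the same stages.
\end{proposition}

\begin{proof}
Let $\St$ be any staged tree with polynomial $c=c_\T$.

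1. The root stage of $\St$ has event $C$. The event of any other stage $S$ consists of all terms $xy$ where $y\in S$ and $x$ is a root label leading to $S$. These events are the edge sets of the connected components of the graph formed by the quadratic terms of $c$. They depend only on $c$, so Proposition~\ref{prop:test} applies.

2. By induction on the depth, an interpolating polynomial satisfies $c(\frac12,\dots,\frac12)\ge1$, with equality exactly for binary trees. So $\St$ is binary. We show by induction on the number of terms that every stage of $\St$ is a stage of $\T$. The root floret $\{x,y\}$ of $\St$ meets every term, so it is a stage of $\T$ by Proposition~\ref{prop:basic}.3. In $\T$, delete the edges labeled $y$ with their subtrees and contract the edges labeled $x$. This gives a binary staged tree with polynomial $c_x$ whose stages are stages of $\T$. By induction they include the stages of the subtree of $\St$ following $x$. The same holds for $y$. Since the stages of both trees partition the same labels, they coincide.

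3. Let there be $k$ variables, so that all root-to-leaf paths have $k$ edges. For a vertex $v$ of $\St$, let $I$ be the set of variables whose labels occur between the root and $v$, and let $\bar I$ consist of $I$ and all parents of its members. By Proposition~\ref{prop:basic}.2, the paths through $v$ correspond to the joint states with certain prescribed values on $\bar I$. This set of paths shrinks strictly along every edge. So along a root-to-leaf path $\#\bar I$ increases strictly from $0$ to $k$ in $k$ steps, and $\bar I=I$ at every vertex.

Hence each label in the floret of $v$ is of the form $\theta(x_j\mid x_{\mathrm{pa}(j)})$ with $j\notin I$, with $\mathrm{pa}(j)\subseteq I$, and with the parent values prescribed at $v$. Two such labels with different $j$ divide a common term, so they are not in one floret. The floret is therefore contained in one row of one table. It is the whole row because it meets every path through $v$.
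\end{proof}

Example~\ref{ex:dim} shows that the first statement fails in degree three. Example~\ref{ex:disjoint} shows that the second fails once florets with three labels are allowed.

\section{An application}

The analysis of the Christchurch data in \cite[Section~7]{GBRS} draws conclusions about the order of events from four polynomially equivalent trees on $24$ atoms. The labels $a_1,\dots,a_5$ describe access to credit, $h_1,h_2$ hospital admission, and $l_1,\dots,l_6$ life events. Proposition~\ref{prop:single} does not cover these trees, and their stages do differ, so we need to check that they represent one model.

All four trees have the stages $\{l_1,l_2,l_3\}$ and $\{l_4,l_5,l_6\}$. The other two stages are either
\[
\{a_1,\dots,a_5\},\ \{h_1,h_2\}\qquad\text{or}\qquad\{h_1,h_2,a_4,a_5\},\ \{a_1,a_2,a_3\}.
\]
In both cases the first is the root stage, whose event is the whole sample space. The second has the same event in both cases, because the $18$ terms containing $h_1$ or $h_2$ are exactly those containing $a_1$, $a_2$ or $a_3$. By Proposition~\ref{prop:test} the four trees are statistically equivalent, as that analysis requires.

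\appendix
\section*{Appendix}
\subsection*{Exactly-one systems}

The proof of Theorem~\ref{thm:hard} uses three standard facts about exactly-one systems with clauses of size at most three, a problem going back to Schaefer~\cite{Sch}. It is NP-hard to decide whether there is a solution, \#P-hard to count the solutions, and NP-hard to decide whether there is a solution other than a given one. For completeness we derive these from the NP-hardness of circuit satisfiability and the \#P-hardness of its counting version~\cite{Val}.

Write a Boolean circuit with NOR gates only, so that every input feeds some gate. Take a variable for each input and each gate. For a gate $z=\mathrm{NOR}(x,y)$ take three new variables $p,q,r$ and the clauses
\[
\{x,p,z\},\qquad\{y,q,z\},\qquad\{p,q,r\}.
\]
If $x=y=0$, then $p=q=1-z$, and the last clause forces $z=r=1$ and $p=q=0$. Otherwise $z=0$, $p=1-x$, $q=1-y$ and $r=1-p-q$. So each value of $(x,y)$ has exactly one extension, and in it $z=\mathrm{NOR}(x,y)$. After adding a clause which contains only the output, the solutions are in bijection with the satisfying inputs. This gives the first two facts.

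For the third, replace a circuit $\varphi(x_1,\dots,x_m)$ by
\[
(x_0\wedge\varphi)\vee(\neg x_0\wedge\neg x_1\wedge\dots\wedge\neg x_m).
\]
The zero input satisfies this circuit, and another input does so if and only if $\varphi$ is satisfiable.

\end{document}
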